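\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\diag}{diag}

\biboptions{sort&compress}
\numberwithin{equation}{section}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of the spectral decomposition of $(\star,\epsilon)$-palindromic quadratic systems with nonsingular leading coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $(\star,\epsilon)$-palindromic quadratic matrix polynomial with nonsingular leading coefficient can be recovered from a standard pair $(X,J)$ and a parameter matrix $\Gamma$. Conversely, if $[X;\,XJ]$ is nonsingular, every parameter matrix gives such a polynomial. We give a short proof of this theorem of Zhao, Wang and Ma, which goes back to Cai and Qian. In the basis in which $J$ is a companion matrix, one $2\times2$ block identity shows that $J$ preserves $\Gamma$ exactly when the polynomial is palindromic. This yields both implications at once, including the symmetry of the middle coefficient, and shows that the correspondence is one-to-one. Nothing is assumed about the eigenvalues. Under a spectral separation condition, we then recover the known no spill-over updating formulas and determine when the updated pair is again a standard pair.
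\end{abstract}

\end{frontmatter}

\section{Introduction}

This note concerns the $(\star,\epsilon)$-palindromic quadratic matrix polynomials
\begin{equation}\label{eq-P}
P(\lambda)=\lambda^2A+\lambda Q+\epsilon A^{\star},\qquad Q^{\star}=\epsilon Q,\qquad \det A\neq0.
\end{equation}
Here $A,Q\in\K^{n\times n}$, the field $\K$ is $\mathbb{R}$ or $\mathbb{C}$, $\epsilon=\pm1$, and $\star$ is the transpose $T$ or the conjugate transpose $H$. The word \emph{palindromic} will always mean all of \eqref{eq-P}, including the nonsingularity of $A$. The spectrum of such a polynomial is invariant under $\lambda\mapsto1/\lambda^{\star}$. We refer to \cite{MMMM} for the basic theory and for applications, such as the vibration of rail tracks.

One reason to express $A$ and $Q$ through spectral data is the palindromic model updating problem with no spill-over \cite{CQ,ZWM}.

\medskip
{\bf Problem (PMUP)} Starting from a palindromic polynomial, find another one in which $p$ selected eigenpairs have been exchanged for new ones, while the other $2n-p$ eigenpairs stay as they were.
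\medskip

The representation of a matrix polynomial by standard pairs and triples is due to Gohberg, Lancaster and Rodman \cite{GLR}. Chu and Xu \cite{CX} described real symmetric quadratics by a standard pair and a parameter matrix. Zhao, Yuan and Liu \cite{ZYL} have extended this description to symmetric, skew-symmetric, even and odd polynomials of higher degree. For palindromic polynomials, Al-Ammari and Tisseur \cite{AT} gave a characterization by structured standard triples. It leaves out $T$-(anti)palindromic polynomials of even degree that have both $1$ and $-1$ as eigenvalues. Cai and Qian \cite[Theorem 2.1]{CQ} derived the decomposition of \eqref{eq-P} from a symplectic pencil. They also gave the converse by a separate calculation \cite[Theorem 3.1]{CQ}, which does not check that the resulting middle coefficient satisfies $Q^{\star}=\epsilon Q$. Zhao, Wang and Ma \cite[Theorem 2.2]{ZWM} established the equivalence with this symmetry included, again with one calculation for each direction. The present note contributes the following.

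(1) The whole of \cite[Theorem 2.2]{ZWM} is proved from the single identity \eqref{eq-key}, with no separate argument for the converse (Theorem \ref{thm-main}). The proof uses only the definitions and block multiplication.

(2) The updating formulas of \cite[Theorem 4.2]{ZWM} are deduced under the same spectral separation hypothesis (Theorem \ref{thm-update}). They contain a matrix inverse that need not exist (Example \ref{exa-2}), and we show that the updated pair is a standard pair exactly when it does.

As for notation, $I$ is an identity matrix, $B^{-\star}=(B^{-1})^{\star}$, and $\sigma(B)$ is the set of complex eigenvalues of $B$.

\section{The spectral decomposition}

Let $(X,J)\in\K^{n\times2n}\times\K^{2n\times2n}$. As in \cite{GLR}, it is a \emph{standard pair} of $\lambda^2A_2+\lambda A_1+A_0$, where $A_2$ is nonsingular, if
\begin{equation}\label{eq-pair}
X_L=\begin{bmatrix}X\\ XJ\end{bmatrix}\ \text{is nonsingular}\qquad\text{and}\qquad A_2XJ^2+A_1XJ+A_0X=0.
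\end{equation}
For $B\in\K^{m\times m}$, put
\begin{equation*}
\mathcal{S}_{(B,\star,\epsilon)}=\left\{S\in\K^{m\times m}:\ S^{\star}=-\epsilon S,\ BSB^{\star}=S\right\}.
\end{equation*}
We only need nonsingular $S$. For these the second equation forces $B$ to be nonsingular, so it is the condition $BS=SB^{-\star}$ of \cite{ZWM}. A \emph{parameter matrix} of $(X,J)$ is a nonsingular $\Gamma\in\mathcal{S}_{(J,\star,\epsilon)}$ with $X\Gamma X^{\star}=0$.

\begin{theorem}\label{thm-main}
The pair $(X,J)$ is a standard pair of some palindromic polynomial \eqref{eq-P} if and only if $X_L$ is nonsingular and $(X,J)$ has a parameter matrix. More precisely, when $X_L$ is nonsingular, the palindromic polynomials with standard pair $(X,J)$ correspond one-to-one to the parameter matrices $\Gamma$, through
\begin{equation}\label{eq-AQ}
A=(XJ\Gamma X^{\star})^{-1},\qquad Q=-AXJ^2\Gamma X^{\star}A
\end{equation}
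and, in the opposite direction,
\begin{equation}\label{eq-Gamma}
\Gamma^{-1}=X^{\star}AXJ-\epsilon J^{\star}X^{\star}A^{\star}X.
\end{equation}
In particular, the inverse in \eqref{eq-AQ} then exists for every parameter matrix, and $Q^{\star}=\epsilon Q$.
\end{theorem}

\begin{proof}
Both sides of the equivalence require $X_L$ to be nonsingular. Replacing $(X,J,\Gamma)$ by $(XX_L^{-1},\,X_LJX_L^{-1},\,X_L\Gamma X_L^{\star})$ preserves every condition and formula in the statement, so we may assume that $X_L=I$. Then, for some $B,C\in\K^{n\times n}$,
\begin{equation*}
X=[I,\ 0],\qquad XJ=[0,\ I],\qquad J=\begin{bmatrix}0&I\\-C&-B\end{bmatrix},\qquad XJ^2=[-C,\ -B].
\end{equation*}
By \eqref{eq-pair}, the quadratics with this standard pair are $P_A(\lambda)=\lambda^2A+\lambda AB+AC$, with $A$ nonsingular.

The diagonal blocks of a parameter matrix are $X\Gamma X^{\star}=0$ and $XJ\Gamma J^{\star}X^{\star}=X\Gamma X^{\star}=0$. The nonsingular matrices with zero diagonal blocks and $\Gamma^{\star}=-\epsilon\Gamma$ are
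\begin{equation*}
\Gamma_A=\begin{bmatrix}0&-\epsilon A^{-\star}\\A^{-1}&0\end{bmatrix}
=\begin{bmatrix}0&A\\-\epsilon A^{\star}&0\end{bmatrix}^{-1},
\end{equation*}
again with $A$ nonsingular. So the parameter matrices are those $\Gamma_A$ that satisfy $J\Gamma_AJ^{\star}=\Gamma_A$, or equivalently $J^{\star}\Gamma_A^{-1}J=\Gamma_A^{-1}$ (each equation says that $\Gamma_AJ^{\star}\Gamma_A^{-1}$ is the inverse of $J$). Now
\begin{equation}\label{eq-key}
J^{\star}\left(\Gamma_A^{-1}J\right)
=\begin{bmatrix}0&-C^{\star}\\I&-B^{\star}\end{bmatrix}
\begin{bmatrix}-AC&-AB\\0&-\epsilon A^{\star}\end{bmatrix}
=\begin{bmatrix}0&\epsilon(AC)^{\star}\\-AC&\epsilon(AB)^{\star}-AB\end{bmatrix}.
\end{equation}
This equals $\Gamma_A^{-1}$ if and only if $AC=\epsilon A^{\star}$ and $(AB)^{\star}=\epsilon AB$, that is, if and only if $P_A$ is palindromic.

Hence $P_A\leftrightarrow\Gamma_A$ is the required correspondence, and \eqref{eq-Gamma} restates the definition of $\Gamma_A$. The first block column of $\Gamma_A$ gives $XJ\Gamma_AX^{\star}=A^{-1}$ and $XJ^2\Gamma_AX^{\star}=-BA^{-1}$. Since $Q=AB$, this is \eqref{eq-AQ}.
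\end{proof}

\begin{remark}
The ingredients are known. Passing to the companion matrix is standard \cite{GLR}. The block antidiagonal form of $\Gamma$ appears in the proof of \cite[Theorem 2.1]{CQ}, in coordinates built from $X$ and $-XJ^{-1}$. For $\epsilon=1$, the right side of \eqref{eq-Gamma} is the Wronskian of a self-adjoint three-term recurrence, whose conservation is classical; see \cite{AP}. What shortens the proof is to form $P_A$ and $\Gamma_A$ for every nonsingular $A$, before any structure is imposed on the polynomial. The blocks of the invariance equation are then the equations that define a palindromic polynomial.
\end{remark}

\begin{remark}
Several steps of the earlier proofs disappear as a result. For necessity, \cite{CQ} introduces a $2n\times2n$ pencil, rewrites \eqref{eq-pair} as an intertwining relation for it, and verifies that the pencil is symplectic. For sufficiency, it substitutes the coefficient formulas into the quadratic equation and evaluates the residual against a nonsingular matrix, after which the symmetry of $Q$ remains to be shown. The proof in \cite{ZWM} derives both properties of $\Gamma\in\mathcal{S}_{(J,\star,\epsilon)}$ from the quadratic equation and its adjoint. For the converse, it computes and inverts two further block matrices, and obtains $Q^{\star}=\epsilon Q$ by comparing two quadratic equations. In the proof above, $\Gamma_A^{\star}=-\epsilon\Gamma_A$ and the quadratic equation hold by construction, and the symmetry of $Q$ is the $(2,2)$ block of \eqref{eq-key}.
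\end{remark}

\section{Solvability of PMUP}

Let $(X,J)$ be a standard pair over $\K$ of the palindromic polynomial \eqref{eq-P}, and suppose that
\begin{equation*}
X=[Y_1,\ Y_2],\qquad J=\diag(\Lambda_1,\Lambda_2),\qquad Y_1\in\K^{n\times p},\quad\Lambda_1\in\K^{p\times p}.
\end{equation*}
The part $(Y_1,\Lambda_1)$ is to be exchanged and $(Y_2,\Lambda_2)$ is to be retained. The matrix $J$ is nonsingular, because $(X,J)$ has a parameter matrix. We use Sylvester's theorem \cite[Section 2.4]{HJ}: if $F$ and $G$ are square, $\sigma(F)\cap\sigma(G)=\emptyset$ and $FZ=ZG$, then $Z=0$. The construction below is that of \cite[Theorem 4.2]{ZWM}; see also \cite[Section 4]{CQ}. We add the check that the new pair is a standard pair.

\begin{theorem}\label{thm-update}
Assume that $\sigma(\Lambda_1)\cap\sigma(\Lambda_2^{-\star})=\emptyset$. Then the inverse
\begin{equation}\label{eq-G1}
\Gamma_1=\left(Y_1^{\star}AY_1\Lambda_1-\epsilon\Lambda_1^{\star}Y_1^{\star}A^{\star}Y_1\right)^{-1}
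\end{equation}
exists. Let $\tilde\Lambda_1,\Phi\in\K^{p\times p}$ and $\tilde\Gamma_1\in\mathcal{S}_{(\tilde\Lambda_1,\star,\epsilon)}$ satisfy $\Phi\tilde\Gamma_1\Phi^{\star}=\Gamma_1$, and put
\begin{equation*}
\tilde Y_1=Y_1\Phi,\qquad \tilde X=[\tilde Y_1,\ Y_2],\qquad \tilde J=\diag(\tilde\Lambda_1,\Lambda_2),\qquad
D_k=\tilde Y_1\tilde\Lambda_1^k\tilde\Gamma_1\tilde Y_1^{\star}-Y_1\Lambda_1^k\Gamma_1Y_1^{\star}.
\end{equation*}
Then $(\tilde X,\tilde J)$ is a standard pair of a palindromic polynomial if and only if $A^{-1}+D_1$ is nonsingular. In that case one such polynomial, which solves the PMUP with new data $(\tilde Y_1,\tilde\Lambda_1)$, has the coefficients
\begin{equation}\label{eq-update}
\tilde A=(A^{-1}+D_1)^{-1},\qquad \tilde Q=\tilde A\,(A^{-1}QA^{-1}-D_2)\,\tilde A.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma$ be the parameter matrix that corresponds to $P$, partitioned like $J$. From $J\Gamma=\Gamma J^{-\star}$ we get $\Lambda_1\Gamma_{12}=\Gamma_{12}\Lambda_2^{-\star}$. Thus $\Gamma_{12}=0$ and $\Gamma_{21}=-\epsilon\Gamma_{12}^{\star}=0$. The leading block of \eqref{eq-Gamma} now shows that \eqref{eq-G1} exists and equals $\Gamma_{11}$.

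The matrix $\tilde\Gamma=\diag(\tilde\Gamma_1,\Gamma_{22})$ is nonsingular, lies in $\mathcal{S}_{(\tilde J,\star,\epsilon)}$, and satisfies
\begin{equation}\label{eq-moments}
\tilde X\tilde J^k\tilde\Gamma\tilde X^{\star}=XJ^k\Gamma X^{\star}+D_k,\qquad k=0,1,2.
\end{equation}
Since $D_0=0$, it is a parameter matrix of $(\tilde X,\tilde J)$, and therefore
\begin{equation*}
\tilde X_L\tilde\Gamma\tilde X_L^{\star}=\begin{bmatrix}0&-\epsilon(A^{-1}+D_1)^{\star}\\A^{-1}+D_1&0\end{bmatrix},
\qquad\text{where}\quad \tilde X_L=\begin{bmatrix}\tilde X\\ \tilde X\tilde J\end{bmatrix}.
\end{equation*}
So $\tilde X_L$ is nonsingular exactly when $A^{-1}+D_1$ is. Theorem \ref{thm-main} gives the equivalence, and substituting \eqref{eq-moments} into \eqref{eq-AQ} gives \eqref{eq-update}.
\end{proof}

\begin{remark}
Applying $\star$ to $AY_1\Lambda_1+QY_1+\epsilon A^{\star}Y_1\Lambda_1^{-1}=0$ yields $-\epsilon\Lambda_1^{\star}Y_1^{\star}A^{\star}=Y_1^{\star}Q+\Lambda_1^{-\star}Y_1^{\star}A$. Hence
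\begin{equation*}
\Gamma_1^{-1}=Y_1^{\star}QY_1+\Lambda_1^{-\star}Y_1^{\star}AY_1+Y_1^{\star}AY_1\Lambda_1,
\end{equation*}
and the same holds for $\Gamma^{-1}$ with $(X,J)$ in place of $(Y_1,\Lambda_1)$. So $\Gamma$ and its leading block $\Gamma_1$ are the matrices used in \cite{ZWM}.
\end{remark}

\section{Examples}

Both examples are exact. We take $\K=\mathbb{R}$, $\star=T$, $\epsilon=1$ and $E=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$, and use that $MEM^T=(\det M)E$ for every $2\times2$ matrix $M$.

\begin{example}\label{exa-1}
Let $Y_1=Y_2=I$, $\Lambda_1=\diag(3,\frac13)$ and $\Lambda_2=\diag(2,\frac12)$. Then $X_L$ is nonsingular and $\Gamma=\diag(E,-E)$ is a parameter matrix. Formula \eqref{eq-AQ} gives
\begin{equation*}
A=\begin{bmatrix}0&6\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}0&-5\\-5&0\end{bmatrix},\qquad
P(\lambda)=\begin{bmatrix}0&(2\lambda-1)(3\lambda-1)\\(\lambda-2)(\lambda-3)&0\end{bmatrix}.
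\end{equation*}
To move the eigenvalues $3,\frac13$ to $4,\frac14$, take $\tilde\Lambda_1=\diag(4,\frac14)$, $\tilde\Gamma_1=\Gamma_1=E$ and $\Phi=I$. Then \eqref{eq-update} produces
\begin{equation*}
\tilde P(\lambda)=\frac12\begin{bmatrix}0&(2\lambda-1)(4\lambda-1)\\(\lambda-2)(\lambda-4)&0\end{bmatrix}.
\end{equation*}
\end{example}

\begin{example}\label{exa-2}
Keep the data of Example \ref{exa-1}, except for $\Phi$. Every $\Phi$ of determinant $1$ satisfies $\Phi\tilde\Gamma_1\Phi^T=\Gamma_1$, and for such a matrix
\begin{equation*}
A^{-1}+D_1=\Phi\tilde\Lambda_1E\Phi^T-\Lambda_2E=(\Phi\tilde\Lambda_1-\Lambda_2\Phi)E\Phi^T.
\end{equation*}
The choice
\begin{equation*}
\Phi=\begin{bmatrix}1&4/45\\1&49/45\end{bmatrix}\qquad\text{gives}\qquad
\Phi\tilde\Lambda_1-\Lambda_2\Phi=\begin{bmatrix}2&-7/45\\7/2&-49/180\end{bmatrix},
\end{equation*}
which is singular. So the nonsingularity of $A^{-1}+D_1$, which is implicit in \cite[Theorem 4.2]{ZWM}, does not follow from the other hypotheses.
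\end{example}

\section{Conclusions}

In the companion basis, the quadratics with a given standard pair and the candidates for a parameter matrix are both indexed by one nonsingular matrix $A$. By \eqref{eq-key}, the polynomial is palindromic exactly when the candidate is invariant. This proves the spectral decomposition of \eqref{eq-P} in both directions, for all choices of $\K$, $\star$ and $\epsilon$ and for any Jordan structure. When the spectra are separated as in Theorem \ref{thm-update}, the no spill-over update \eqref{eq-update} is valid whenever the inverse in it exists.

\end{document}
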